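# Replication-Robust Payoff-Allocation: A Short Proof by Truncated Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller in a data marketplace can offer one dataset under many names. Han et al. characterised the payoff-allocations based on marginal contributions under which this never pays in a submodular market: no partial sum of the weights on coalition sizes may grow under replication. Their proof averages marginal contributions by size, shows by double counting that the averages decrease, sums by parts, and obtains the converse by contradiction. We give a self-contained proof that needs none of these steps. Take marginal contributions that are most favourable to the attacker, add a relabelled copy, and cap the result at one. The result is again most favourable, so the worst case can be taken to be a step function. The partial sums are exactly the payoffs at step functions, which gives both directions of the theorem. The proof covers arbitrary real weights and any number of players and replicas.

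## 1 Introduction

Machine learning models are often trained on data from several owners, and a marketplace that pools such data must decide what each owner is paid. A common choice is to pay a weighted sum of marginal contributions, such as the Shapley value. Since copying data costs nothing, a seller may try to collect several payments for one dataset [1]. Which weights make this unprofitable?

Han, Tople, Rogers, Wooldridge, Ohrimenko and Tschiatschek [5] answered this question for markets with diminishing returns. Their main result, Theorem 4.1 of [5], is a necessary and sufficient condition on the weights. The present paper concerns its proof, and makes the following contributions:

1. We prove sufficiency by one extremal argument, whose only calculation is $x=\min(x,1)+\max(x-1,0)$ (Section 4.1).
2. We prove necessity by evaluating the payoff in an explicit game (Section 4.1).
3. We read off the largest possible gain from replication (Section 4.1), and rederive the behaviour of the common solution concepts without binomial identities (Section 4.2).

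All proofs are in the appendix. They assume no result of [5].

## 2 Background

**Cooperative Games.** A game $(N,v)$ consists of a set $N$ of $n\ge1$ players and a function $v:2^N\to\mathbb R$. We write $MC_i(S)=v(S\cup\{i\})-v(S)$ for the marginal contribution of $i$ to a coalition $S$. The game is *submodular* if $MC_i(S)\ge MC_i(T)$ for all $i$ and all $S\subseteq T\subseteq N\setminus\{i\}$.

**Solution Concepts.** As in [5], payoffs have the form

$$\varphi_i(N,v)=\sum_{S\subseteq N\setminus\{i\}}w_n(|S|)\,MC_i(S).\tag{1}$$

The weights $w_n(c)$ are arbitrary real numbers, and no relation between different $n$ is assumed. This includes all semivalues [3]. Three examples are:

- **Shapley Value:** $w_n(c)=c!\,(n-1-c)!/n!$.
- **Banzhaf Value:** $w_n(c)=2^{1-n}$.
- **Leave-one-out:** $w_n(c)=1$ if $c=n-1$, and $0$ otherwise.

## 3 Data Market Game and Data Replication

### 3.1 The Market Game

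We use the model of [5]. The players are sellers, and $v(S)$ measures the quality of a model trained on the data of $S$. One seller $i$ may cheat. The honest sellers form the set $M=N\setminus\{i\}$.

### 3.2 Data Replication

**Definition 3.1 (Data Replication).** When $i$ replicates $k\ge0$ times, it is replaced by identities $i_0,\dots,i_k$. This gives an induced game $v^R$ with $n+k$ players. The sum of the payoffs of these identities is denoted $\varphi_i^{\rm tot}(k)$.

**Assumption 3.1 (Replication Redundancy).** One identity acts as $i$ does, and further identities add nothing. That is, $v^R(T)=v(\rho(T))$, where $\rho$ sends each $i_j$ to $i$ and fixes every member of $M$.

**Assumption 3.2 (Submodularity).** The game and its induced games are submodular.

Submodularity is applied to the induced games in [5] too, in step (ii) of the proof of Theorem 4.1. We call a game *admissible* if both assumptions hold.

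Two observations from [5] follow directly. First, in an admissible game $MC_i$ is nonincreasing under inclusion on $2^M$, and it is nonnegative because

$$MC_i(S)=MC^R_{i_0}(S)\ \ge\ MC^R_{i_0}(S\cup\{i_1\})=0.$$

Second, each identity contributes $MC_i(S)$ to a coalition $S\subseteq M$, and nothing to a coalition containing another identity. Hence (1) gives

$$\varphi_i^{\rm tot}(k)=\sum_{S\subseteq M}(k+1)\,w_{n+k}(|S|)\,MC_i(S).\tag{2}$$

The total weight that (2) puts on coalitions of size $c$ is

$$\alpha_c^k:=(k+1)\binom{n-1}{c}w_{n+k}(c).$$

These are the coefficients $\alpha_c^k$ of [5].

## 4 Replication-Robustness Conditions

### 4.1 Definitions and General Results

The original number of players $n$ is arbitrary and fixed.

**Definition 4.1 (Robustness Against Replication).** A solution concept is *replication-robust* if $\varphi_i^{\rm tot}(k)\le\varphi_i^{\rm tot}(0)$ for every admissible game, every player $i$ and every $k\ge1$.

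**Theorem 4.1.** *Let $\varphi$ have the form (1), and let $k,\ell\ge0$. Then $\varphi_i^{\rm tot}(k)\le\varphi_i^{\rm tot}(\ell)$ in every admissible game if and only if*

$$\sum_{c=0}^p\alpha_c^k\ \le\ \sum_{c=0}^p\alpha_c^\ell\qquad\text{for all }0\le p\le n-1.\tag{3}$$

*In particular, $\varphi$ is replication-robust if and only if (3) holds with $\ell=0$ for every $k\ge1$.*

The last sentence is Theorem 4.1 of [5]. Taking $k=\ell+1$ gives their Theorem 4.2, on payoffs that decrease with each replica, together with its converse. The proof also measures how badly robustness can fail.

**Corollary 4.1.** *Over all admissible games with $MC_i(\emptyset)\le1$, the largest value of $\varphi_i^{\rm tot}(k)-\varphi_i^{\rm tot}(0)$ is*

$$\max\Big\{0,\ \max_{0\le p\le n-1}\ \sum_{c=0}^p(\alpha_c^k-\alpha_c^0)\Big\}.$$

**Discussion.** After the observations of Section 3.2, the proof in [5] takes four steps:

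1. It rewrites payoffs in terms of the average $z_i(c)$ of $MC_i$ over coalitions of size $c$.
2. It proves $z_i(c)\ge z_i(c+1)$ by counting inclusions between coalitions of adjacent sizes.
3. It obtains sufficiency by repeated summation by parts.
4. For necessity, it tunes a sequence $z_i(c)$ to the first violated inequality. A game with those averages is not exhibited.

Known arguments improve this proof. A random ordering shortens step 2, and games with prescribed averages complete step 4; both appear in [12, Section 11.2]. The result is the simplest proof we can assemble from the literature, and it still runs through steps 1–3.

Our proof replaces those three steps by one argument about a maximiser. It forms no averages, uses no double counting or coupling, and telescopes no sum. Its only outside fact is that a continuous function on a nonempty compact set attains its maximum. Step 4 becomes a substitution.

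### 4.2 Robustness Properties of Common Solution Concepts

The next two statements are Theorems 4.3 and 4.4 of [5].

**Theorem 4.2.** *Under the Shapley value, in every admissible game, $\varphi_i^{\rm tot}(k)$ is nondecreasing in $k$ and tends to $v(\{i\})-v(\emptyset)$. For $n\ge2$ the Shapley value is not replication-robust.*

**Theorem 4.3.** *The Banzhaf value and Leave-one-out are replication-robust, and for both $\varphi_i^{\rm tot}(k)\to0$ as $k\to\infty$.*

## 5 Related Work

Replication has been countered in several ways. Agarwal et al. [1] discount the payoffs of similar datasets, and Ohrimenko et al. [8] make each participant both a buyer and a seller. Burnat and Davidson [2] compute semivalues on clusters of submissions. These approaches alter the mechanism, whereas Han et al. [5] ask which weights are already safe. The journal version [6] of that work lays out the same route through average marginal contributions. Wu et al. [12] study these averages for a different purpose, namely bounding Shapley values.

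Our argument has antecedents in order theory. Kleitman, Edelberg and Lubell [7] showed that every finite poset has a largest antichain that is invariant under all automorphisms. Freese [4] proved this by taking the greatest element in a lattice of optimal solutions. We borrow from that proof the idea that an extreme optimum must be symmetric. Our feasible set is an order polytope, whose vertices are known to be $0/1$-valued (Stanley [11]). Our splitting identity is the familiar one between the Łukasiewicz truncated sum and product. None of these theorems is invoked. Using truncated addition in place of the lattice operations gives symmetry and $0/1$ values in the same step. We know of no earlier proof of Theorem 4.1 along these lines.

## 6 Conclusions

We reproved the characterisation of replication-robust payoff-allocations by identifying the attacker's best case. If replication pays in any admissible market, then it pays in one where all sellers are interchangeable and the buyer needs only a fixed number of datasets. The conditions of Han et al. say exactly that replication does not pay in these $n$ markets.

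## Appendix

## A Proofs

### A.1 Proofs for Section 4.1: Replication-Robustness

**Proof of Theorem 4.1.** Let $P$ be the set of functions $f:2^M\to[0,1]$ that are nonincreasing under inclusion. By (2),

$$\varphi_i^{\rm tot}(k)-\varphi_i^{\rm tot}(\ell)=L(MC_i),\qquad\text{where}\quad L(f):=\sum_{S\subseteq M}d(|S|)\,f(S)$$

and $d(c):=(k+1)w_{n+k}(c)-(\ell+1)w_{n+\ell}(c)$. Let $s_p\in P$ be the step function that equals $1$ on coalitions of size at most $p$ and $0$ on the others. Condition (3) says that $L(s_p)\le0$ for all $0\le p\le n-1$.

**Sufficiency.** In an admissible game, $MC_i$ is a positive multiple of a member of $P$. So it suffices to show that *the maximum of $L$ on $P$ is attained at $0$ or at some $s_p$.*

The maximisers form a nonempty compact set. Choose one, $f$, with $\sum_S f(S)$ as large as possible. If $f=0$ we are done. Otherwise, let $A$ be a coalition of largest size with $f(A)>0$, and put $p=|A|$.

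Let $|T|\le p$. Choose a permutation $\pi$ of $M$ with $\pi(T)\subseteq A$, and put $h(S)=f(\pi(S))$. Then $h(T)\ge f(A)>0$. Relabelling preserves $P$ and $L$, so $h$ is also a maximiser. Now write, pointwise,

$$f+h=\min(f+h,\,1)+\max(f+h-1,\,0).$$

Both terms on the right are nonincreasing with values in $[0,1]$, so they lie in $P$. Their $L$-values add up to twice the maximum, so both are maximisers. The first term is at least $f$ everywhere, so it equals $f$ by the choice of $f$. Thus

$$f(T)=\min\big(f(T)+h(T),\,1\big),$$

and $h(T)>0$ forces $f(T)=1$. Since $f$ vanishes on coalitions of size greater than $p$, we have $f=s_p$.

**Necessity.** The game $v_p(S)=\min(|S|,\,p+1)$ has $MC_i=s_p$. It is admissible: in each induced game, including the case of no replication, a player $j$ contributes $1$ to $T$ if $\rho(j)\notin\rho(T)$ and $|\rho(T)|\le p$, and contributes $0$ otherwise. Both conditions pass to subsets of $T$, which gives submodularity. In this game, $\varphi_i^{\rm tot}(k)\le\varphi_i^{\rm tot}(\ell)$ reads $L(s_p)\le0$. ∎

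If $v$ is required to be an accuracy in $[0,1]$, use $v_p/(p+1)$ for necessity.

**Proof of Corollary 4.1.** Take $\ell=0$. The games in question have $MC_i\in P$. The italicised claim above was proved without (3), so the gain is at most $\max\{0,\max_pL(s_p)\}$. The zero game attains $0$, and $v_p$ attains $L(s_p)$. ∎

### A.2 Proofs for Section 4.2: Common Solution Concepts

**Proof of Theorem 4.2.** We use the classical description of the Shapley value by random arrivals [10, 9]. Give the honest sellers and the identities $i_0,i_1,\dots$ independent arrival times, uniform on $[0,1]$. In the game with $n+k$ players, a given set of $c$ others is exactly the set of predecessors of a player with probability $w_{n+k}(c)$. Each payoff is therefore an expected marginal contribution on arrival.

Among $i_0,\dots,i_k$, only the first to arrive can contribute. Hence

$$\varphi_i^{\rm tot}(k)=\mathbb E\,[MC_i(S_k)],$$

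where $S_k$ is the set of honest sellers who arrive before all of $i_0,\dots,i_k$. Since $S_{k+1}\subseteq S_k$, submodularity makes this nondecreasing in $k$. Since $\Pr(S_k=\emptyset)=(k+1)/(n+k)\to1$, the limit is $MC_i(\emptyset)$. In the game $v_0$ the total payoff is $(k+1)/(n+k)$, which exceeds $1/n$ when $n\ge2$ and $k\ge1$. ∎

**Proof of Theorem 4.3.** In both cases $\varphi_i^{\rm tot}(0)\ge0$, because $MC_i\ge0$. For the Banzhaf value, (2) gives $\varphi_i^{\rm tot}(k)=(k+1)2^{-k}\varphi_i^{\rm tot}(0)$. The factor $(k+1)2^{-k}$ is at most $1$ and tends to $0$. For Leave-one-out, every weight in (2) vanishes when $k\ge1$. ∎
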